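# Divergence and Correction of an Inverse Reinforcement Learning Iteration for Expert-Learner Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main convergence theorem of Xue, Lian, Fan, Chai and Lewis on inverse reinforcement learning (IRL) for zero-sum games. The theorem is false as stated: on a double integrator, their algorithm diverges from every initial weight that the theorem allows. We characterize exactly when that algorithm converges. We then change one of its steps and prove every conclusion of the theorem for the corrected algorithm, under the original hypotheses. The proof rests on one completion of squares and also shows that the limiting weight is positive definite. Finally, we give a geometrically convergent variant and a data-driven implementation.

## I. Introduction

In an expert-learner zero-sum game, an expert controls a disturbed linear system optimally for a cost that the learner does not know. The learner looks for a cost that produces the same feedback gain. Without disturbances this is Kalman's inverse optimal control problem [2], which can be solved by linear matrix inequalities when the model is known [3].

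Xue et al. [1] proposed a single-loop iteration that can be run from trajectory data. Their main result, [1, Theorem 2], asserts convergence whenever the initial weight lies below a weight that explains the expert. Its proof is carried over to stochastic systems in [4, Theorem 3.2] and to mean-field problems in [5, Theorem 2]. The same weight update is used for jump diffusions in [6]. We know of no earlier counterexample or correction.

This paper set out to simplify that proof. **No proof of the theorem as stated is possible, because the theorem is false.** We prove the following instead.

- The algorithm of [1] converges if and only if one scalar sequence stays nonnegative. In that case the remaining assertions of the theorem hold (Theorem 1).
- On a double integrator it diverges for every admissible initial weight (Theorem 2). Smaller initial weights and damping do not help, so the iteration itself has to change.
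- With a different policy correction step, the whole statement holds under the original hypotheses (Theorem 3).
- Changing only one term of the weight update gives geometric convergence from any positive definite initial weight, although the limiting weight may be indefinite (Theorem 4).

The proofs use only elementary facts about Lyapunov equations, but several ideas are borrowed. The induction in Theorem 3 is Kleinman's [7], in the form used for Riccati inequalities in [8], [9]. The growing penalty is a version of the regularization of singular linear-quadratic problems [10]. Theorem 4 adapts the energy argument for matrix splittings [11]. Section V uses the off-policy technique of [12], as [1] does.

**Notations.** Inequalities between symmetric matrices are in the semidefinite order. For fixed $R>0$ and $\gamma>0$, write
$$[K]_R=K^TRK,\qquad [L]_\gamma=\gamma^2L^TL,\qquad \Lambda_F(P)=F^TP+PF.$$
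If $F$ is Hurwitz, the equation $\Lambda_F(P)=-M$ has the unique solution
$$P=\int_0^\infty e^{F^Tt}Me^{Ft}\,dt. \tag{1}$$
Thus $M\ge0$ gives $P\ge0$, and $M>0$ gives $P>0$.

## II. IRL Problem Formulation

### A. Expert and learner

Both agents obey
$$\dot x=Ax+Bu+Dd, \tag{2}$$
with $(A,B)$ controllable. The expert uses $u=-K_Tx$, and $F=A-BK_T$ is Hurwitz. The learner fixes $R$ and $\gamma$ and seeks the weight $Q$ in the cost $\int_0^\infty(x^TQx+u^TRu-\gamma^2d^Td)\,dt$.

For symmetric $P$, define
$$
\begin{gathered}
K(P)=R^{-1}B^TP,\qquad L(P)=\gamma^{-2}D^TP,\\
Q(P)=-\Lambda_A(P)+[K(P)]_R-[L(P)]_\gamma .
\end{gathered}\tag{3}
$$
The game algebraic Riccati equation (GARE) is $Q=Q(P)$. For any gains $K$ and $L$, expanding the squares gives
$$
\begin{aligned}
\Lambda_{BK}(P)-[K]_R&=[K(P)]_R-[K-K(P)]_R,\\
\Lambda_{DL}(P)-[L]_\gamma&=[L(P)]_\gamma-[L-L(P)]_\gamma .
\end{aligned}\tag{4}
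$$
In particular,
$$\Lambda_F(P)+Q(P)+[L(P)]_\gamma+[K_T]_R=[K_T-K(P)]_R. \tag{5}$$

**Definition 1.** A pair of symmetric matrices $(Q,P)$ is a *solution* if it satisfies the two equations of [1, Theorem 1],
$$Q=Q(P),\qquad \Lambda_F(P)+Q+[L(P)]_\gamma+[K_T]_R=0. \tag{6}$$
The solution is *positive* if $Q>0$ and $P>0$.

By (5), the equations (6) are equivalent to $Q=Q(P)$ and $K(P)=K_T$.

### B. The learning rule and the convergence claim

**Algorithm 1** (Xue et al. [1]).

- **Step 1:** Choose $Q^0>0$. Set $L^0=0$ and $i=0$.
- **Step 2 (Policy correction):** Find $P^i$ from
$$\Lambda_F(P^i)=-Q^i-[K_T]_R-[L^i]_\gamma. \tag{7}$$
- **Step 3 (Gain and weight update):** Set
$$K^{i+1}=K(P^i),\qquad L^{i+1}=L(P^i),\qquad Q^{i+1}=Q(P^i). \tag{8}$$
Increase $i$ by one and return to Step 2.

**Claim** ([1, Theorem 2]). *Let $(\hat Q,\hat P)$ be a positive solution and let $0<Q^0\le\hat Q$. Then:*

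*i) $Q^i,P^i,K^i,L^i$ converge to limits $Q^*,P^*,K^*,L^*$;*

*ii) $Q^*=Q(P^*)$, $K^*=K(P^*)=K_T$ and $L^*=L(P^*)$;*

*iii) $(Q^*,P^*)$ is a solution.*

## III. Analysis of Algorithm 1

Put $\Delta_i=K_T-K^{i+1}$ and $W^i=Q^i+[L^i]_\gamma$. Evaluating (5) at $P^i$ and using (7) gives
$$W^{i+1}-W^i=[\Delta_i]_R,\qquad \Lambda_F(P^{i+1}-P^i)=-[\Delta_i]_R. \tag{9}$$
Hence $P^i$ is nondecreasing. The second identity is in [1], and the first appears without disturbances in [5], [6]. What remains in question is boundedness.

### A. Convergence criterion

**Theorem 1.** *Algorithm 1 converges if and only if $s_i=\operatorname{tr}(R\Delta_iB)\ge0$ for all $i$. In that case ii) and iii) of the Claim hold. Otherwise $\|P^i\|\to\infty$.*

**Proof:** Controllability gives $X=\int_0^\infty e^{Ft}BB^Te^{F^Tt}dt>0$. Since $s_i=\operatorname{tr}(RK_TB-B^TP^iB)$, equations (1) and (9) yield
$$s_i-s_{i+1}=\operatorname{tr}(X[\Delta_i]_R)\ge\lambda_{\min}(X)\operatorname{tr}[\Delta_i]_R .$$
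If every $s_i\ge0$, then $\sum_i[\Delta_i]_R$ converges. So $\Delta_i\to0$, and $P^i$ converges by (9). Passing to the limit in (8) gives i) and ii), and (5) gives iii).

Conversely, if $P^i$ converges, then $\Delta_i\to0$ by (9). The nonincreasing sequence $s_i$ then tends to zero, so it is nonnegative. Finally, a nondecreasing sequence of symmetric matrices either converges or tends to infinity in norm. $\Box$

### B. Counterexample

Take $R=1$, $\gamma=3$ and
$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
B=D=\begin{bmatrix}0\\1\end{bmatrix},\quad
\hat Q=\begin{bmatrix}8&0\\0&2\end{bmatrix},\quad
\hat P=\begin{bmatrix}8&3\\3&3\end{bmatrix}. \tag{10}
$$
Let the expert use these weights, so that $K_T=K(\hat P)=(3,3)$. With $J$ the $2\times2$ all-ones matrix,
$$[K_T]_R=9J,\qquad [L(\hat P)]_\gamma=J,\qquad \Lambda_A(\hat P)=\begin{bmatrix}0&8\\8&6\end{bmatrix}.$$
Thus $Q(\hat P)=\hat Q$, and $(\hat Q,\hat P)$ is a positive solution. The pair $(A,B)$ is controllable. The matrices $F$ and $F+DL(\hat P)$ have characteristic polynomials $\lambda^2+3\lambda+3$ and $\lambda^2+\frac83\lambda+\frac83$, so both are Hurwitz.

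Every solution has $B^TP=(3,3)$, and hence $Q_{11}=8$ and $Q_{22}=2$. Every initial weight allowed by the Claim therefore satisfies $Q^0_{11}\le8$.

**Theorem 2.** *For the system (10) and every $Q^0>0$ with $Q^0_{11}\le8$, Algorithm 1 gives $\|K^i\|\to\infty$. In particular, the Claim is false.*

**Proof:** Write $\Delta_i=(b_i,a_i)$, which is the second row of $\hat P-P^i$. If a symmetric matrix $E$ has second row $(b,a)$, then $-\Lambda_F(E)$ has diagonal entries $6b$ and $6a-2b$.

Since $-\Lambda_F(\hat P-P^0)=\hat Q+J-Q^0$, we have $b_0=(9-Q^0_{11})/6\in(0,\frac32)$. The diagonal entries of the second identity in (9) give
$$b_{i+1}=b_i-\frac{b_i^2}{6},\qquad a_{i+1}=a_i-\frac{a_i^2}{6}-\frac{b_i^2}{18}. \tag{11}$$
So $b_i$ is positive and decreases to zero. Moreover,
$$
\begin{aligned}
\frac{a_i}{b_i}-\frac{a_{i+1}}{b_{i+1}}
&=\frac{(a_i-b_i/2)^2+b_i^2/12}{6b_{i+1}}\\
&\ge\frac{b_i-b_{i+1}}{12\,b_{i+1}}\ \ge\ \frac1{12}\ln\frac{b_i}{b_{i+1}} .
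\end{aligned}
$$
Summing yields
$$\frac{a_i}{b_i}\le\frac{a_0}{b_0}-\frac1{12}\ln\frac{b_0}{b_i}. \tag{12}$$
The right side tends to $-\infty$, so $a_j<0$ for some $j$. By (11), $a_{i+1}\le a_i-a_j^2/6$ for all $i\ge j$. Hence $a_i\to-\infty$. $\Box$

**Remark 1 (The faulty step).** At the end of part i), the proof in [1] infers $\Lambda_{A-BK^{i+1}}(\hat P-P^i)\le0$ from $\hat P-P^i\ge0$ and stability. This reverses the implication stated after (1), and the reverse implication is false. The resulting bound $W^i\le\hat Q+[L(\hat P)]_\gamma$ can fail at the first step. For (10) with $Q^0=\hat Q$, we have $\Delta_0=(\frac16,\frac29)$, and $v=(1,-1)^T$ gives
$$v^T(\hat Q+J-W^1)v=-(\Delta_0v)^2=-\tfrac1{324}.$$

**Remark 2 (Damping).** Suppose the update is replaced by $W^{i+1}=W^i+\alpha_i[\Delta_i]_R$ with $0<\alpha_i\le1$. Both decrements in (11) are multiplied by $\alpha_i$, and (12) still holds. If $b_i\to0$, then $a_i$ becomes negative and keeps decreasing. So no such step sizes give $K^i\to K_T$.

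**Remark 3 (Scope).** By (7) and (9), the matrices $P^i$ do not depend on $D$. Taking $D=0$ and replacing $\hat Q$ by $\hat Q+J$ therefore refutes [4, Theorem 3.2] as well, with zero diffusion coefficients. The divergence may take many iterations to appear in a simulation. For $Q^0=\operatorname{diag}\{3,2\}$, we have $(b_0,a_0)=(1,\frac12)$ and $b_i\le6/(i+6)$, so (12) guarantees $a_{2500}<0$.

## IV. Corrected IRL Framework

### A. Learning rule

Algorithm 1 produces $W^{i+1}=Q^0+\sum_{j\le i}[\Delta_j]_R$, so it can never undo an overshoot. We replace the accumulated errors by $i+1$ copies of the current error. This suggests the equation
$$Q(P)=Q^0+(i+1)[K_T-K(P)]_R .$$
Taking one Newton step for this equation at each $i$ gives the following rule. It still solves one Lyapunov equation per iteration, and it agrees with Algorithm 1 at $i=0$.

**Algorithm 2.**

- **Step 1:** Choose $Q^0>0$. Set $K^0=0$, $L^0=0$ and $i=0$.
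- **Step 2 (Policy correction):** Find $P^i$ from $\Lambda_{F_i}(P^i)=-C_i$, where
$$
\begin{aligned}
F_i&=A-(i+1)BK_T+iBK^i+DL^i,\\
C_i&=Q^0+(i+1)[K_T]_R-i[K^i]_R-[L^i]_\gamma .
\end{aligned}\tag{13}
$$
- **Step 3 (Gain and weight update):** Apply (8), increase $i$ by one and return to Step 2.

### B. Convergence analysis

**Theorem 3.** *Let $(\hat Q,\hat P)$ be a positive solution and let $0<Q^0\le\hat Q$. Then Algorithm 2 is well defined and satisfies i), ii) and iii) of the Claim. Moreover,*
$$0<P^0\le P^1\le\dots\le P^*\le\hat P,\qquad Q^*\ge Q^0>0 .$$

**Proof:** Let $H_i(P)=\Lambda_{F_i}(P)+C_i$, so that Step 2 reads $H_i(P^i)=0$. By (4),
$$
\begin{aligned}
H_i(P)={}&Q^0-Q(P)+(i+1)[K_T-K(P)]_R\\
&-i[K^i-K(P)]_R-[L^i-L(P)]_\gamma .
\end{aligned}\tag{14}
$$
At $\hat P$, this gives $H_i(\hat P)\le Q^0-\hat Q\le0$. At $P^i$, subtracting $H_i(P^i)=0$ from $H_{i+1}(P^i)$ gives
$$H_{i+1}(P^i)=[K^{i+1}-K_T]_R+i[K^{i+1}-K^i]_R+[L^{i+1}-L^i]_\gamma=:N_i\ge0. \tag{15}$$

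**i). Convergence.** The matrix $F_0=F$ is Hurwitz and $C_0>0$, so $P^0>0$. Suppose that $F_i$ is Hurwitz, so that $P^i$ is defined, and put $E=\hat P-P^i$. Then $\Lambda_{F_i}(E)=H_i(\hat P)\le0$, so $E\ge0$. Also
$$\Lambda_{F_{i+1}}(E)=H_{i+1}(\hat P)-N_i\le-N_i .$$
If $F_{i+1}v=\lambda v$ with $v\ne0$ and $\operatorname{Re}\lambda\ge0$, then
$$0\le2(\operatorname{Re}\lambda)\,\bar v^TEv\le-\bar v^TN_iv .$$
By (15), each of the three terms in
$$F_{i+1}-F_i=B(K^{i+1}-K_T)+iB(K^{i+1}-K^i)+D(L^{i+1}-L^i)$$
then annihilates $v$. Thus $F_iv=\lambda v$, a contradiction. So $F_{i+1}$ is Hurwitz, and $\Lambda_{F_{i+1}}(P^{i+1}-P^i)=-N_i$ gives $P^{i+1}\ge P^i$.

By induction, $P^i$ is nondecreasing and bounded above by $\hat P$. It converges to some $P^*$. By (8), $K^i,L^i,Q^i$ converge to $K(P^*),L(P^*),Q(P^*)$.

**ii). The limiting gain.** By (14), the equation $H_i(P^i)=0$ says that
$$(i+1)[K_T-K^{i+1}]_R=Q^{i+1}-Q^0+i[K^{i+1}-K^i]_R+[L^{i+1}-L^i]_\gamma . \tag{16}$$
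Divide by $i+1$ and let $i\to\infty$. The right side tends to zero, so $K^*=K_T$.

**iii). The limit is a positive solution.** It is a solution by (5). Monotonicity gives
$$\sum_i\|P^{i+1}-P^i\|\le\operatorname{tr}(P^*-P^0),$$
so $\sum_i\|K^{i+1}-K^i\|<\infty$. Since $\sum_{i\ge1} i^{-1/2}=\infty$, we have $i\|K^{i+1}-K^i\|^2\to0$ along a subsequence. Along it, the right side of (16) tends to $Q^*-Q^0$. The left side is positive semidefinite, so $Q^*\ge Q^0$. $\Box$

**Remark 4.** Algorithm 2 does not use $\hat P$. Its limit $P^*$ is therefore the least value matrix among all positive solutions with $Q\ge Q^0$. For (10) with $Q^0=\operatorname{diag}\{3,2\}$, the inequality $Q^*\ge Q^0$ forces $Q^*_{12}=0$, so the expert's weight is recovered exactly.

### C. A geometrically convergent variant

Algorithm 2 can be slow. By (16), its gain error is at least of order $i^{-1/2}$ unless $Q^*=Q^0$. If $Q^*$ need not be positive definite, a smaller change to Algorithm 1 gives a faster method.

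**Algorithm 3.** Run Algorithm 1 with $[K^{i+1}]_R$ replaced by $[K_T]_R$ in the weight update:
$$Q^{i+1}=-\Lambda_A(P^i)+[K_T]_R-[L^{i+1}]_\gamma . \tag{17}$$

**Theorem 4.** *Suppose a positive solution $(\hat Q,\hat P)$ exists. For every $Q^0>0$, Algorithm 3 satisfies i), ii) and iii) of the Claim. The convergence is geometric, and $P^*>0$.*

**Proof:** Change the state to $\hat P^{1/2}x$. This preserves the form of all the equations and makes $\hat P=I$. Put
$$S=BR^{-1}B^T=BK_T=[K_T]_R,\qquad M=A-\tfrac12S .$$
Then $F=M-\frac12S$. The GARE says $M+M^T=-\hat W$, where $\hat W=\hat Q+[L(\hat P)]_\gamma>0$.

**i). Convergence.** Let $E_i=I-P^i$ and $Y_i=E_i-E_{i+1}$. Equations (7) and (17) give
$$\Lambda_F(E_{i+1})=\Lambda_A(E_i), \tag{18}$$
that is, $-\Lambda_M(Y_i)=\frac12\Lambda_S(E_i+E_{i+1})$. Multiplying by $Y_i$ and taking traces yields
$$\operatorname{tr}(Y_i\hat WY_i)=\operatorname{tr}(E_iSE_i)-\operatorname{tr}(E_{i+1}SE_{i+1}).$$
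The right side telescopes and $S\ge0$, so $Y_i\to0$.

By (18), $Y_{i+1}=\mathcal TY_i$ for the linear map $\mathcal T=\Lambda_F^{-1}\Lambda_A$. Its powers tend to zero on the finite-dimensional invariant space spanned by the $Y_i$, so its spectral radius there is below one. Hence $Y_i$ decays geometrically, and $E_i$ converges geometrically to some $E$. The other iterates are polynomial functions of $P^i$, so they converge geometrically too.

**ii) and iii). The limit is a solution.** In the limit, (18) gives $\Lambda_S(E)=0$. So $\operatorname{tr}(ESE)=0$ and $B^TE=0$, which means $K(P^*)=K_T$. Then (17) gives $Q^*=Q(P^*)$, and (5) gives iii).

**Positivity of $P^*$.** Since $EB=0$, the symmetric matrix $P^*$ is the identity on the range of $B$ and preserves $\ker B^T$. If this kernel is nonzero, let the columns of $U$ be an orthonormal basis for it. Since $FU=AU$, equation (18) shows that $U^T\Lambda_A(P^i)U$ does not depend on $i$. By (7), it equals $-U^TQ^0U$. With $A_1=U^TAU$, passing to the limit gives
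$$\Lambda_{A_1}(U^TP^*U)=-U^TQ^0U<0 .$$
The matrix $A_1$ is Hurwitz because $A_1+A_1^T=-U^T\hat WU<0$. Hence $U^TP^*U>0$, and so $P^*>0$. $\Box$

**Remark 5.** In Theorem 4, $Q^*$ can be indefinite. For (10) and $v=(1,-1)^T$, the invariant just used gives $v^TQ^*v=v^TQ^0v$. With $Q^0=\frac12I$, this yields $Q^*_{12}=\frac92$ and $\det Q^*<0$. For Algorithms 2 and 3, $A-BK^i$ is Hurwitz for all large $i$, since $K^i\to K_T$. We do not claim this for every $i$.

## V. Data-Driven Implementation

Algorithm 2 can be run without $A$, $B$ and $D$. As in [1], record an expert trajectory with input $u=\bar u+e$, where $\bar u=-K_Tx$ and $e$ is a known probing signal. Assume the rank condition of [1, Theorem 6] on the expert data. It says that a quadratic form $x^TM_1x+u^TM_2x+d^TM_3x$ whose integral vanishes on every sampling interval $[t_k,t_{k+1}]$ is the zero form.

Put $u_i=(i+1)\bar u+iK^ix$, so that $\dot x=F_ix+B(u-u_i)+D(d-L^ix)$. Integrating the derivative of $x^TP^ix$ gives
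$$
\begin{aligned}
x^TP^ix\Big|_{t_k}^{t_{k+1}}
&-2\int_{t_k}^{t_{k+1}}\Big((u-u_i)^TRK^{i+1}x+\gamma^2(d-L^ix)^TL^{i+1}x\Big)dt\\
&=-\int_{t_k}^{t_{k+1}}x^TC_ix\,dt .
\end{aligned}\tag{19}
$$
Since $x^T[K_T]_Rx=\bar u^TR\bar u$, this is a linear system for $(P^i,K^{i+1},L^{i+1})$ with measured coefficients.

Under the hypotheses of Theorem 3, its solution is unique. Indeed, if $(P,K,L)$ with $P$ symmetric solves the homogeneous system, the rank condition makes
$$x^T\Lambda_{F_i}(P)x+2(u-u_i)^T(B^TP-RK)x+2(d-L^ix)^T(D^TP-\gamma^2L)x$$
vanish identically in $(x,u,d)$. So $K=K(P)$, $L=L(P)$ and $\Lambda_{F_i}(P)=0$. Since $F_i$ is Hurwitz, $P$, $K$ and $L$ are zero.

The rank condition also makes the recorded states span the state space, so $\bar u=-K_Tx$ determines $K_T$. The weight $Q^{i+1}$ is then read off from (16).

## VI. Conclusion

The condition $0<Q^0\le\hat Q$ does not make the IRL iteration of [1] converge, even for a double integrator. That iteration converges exactly when the scalars of Theorem 1 stay nonnegative. With the policy correction (13), the same condition gives monotone convergence to a positive solution with the expert's gain, by a short proof based on the single identity (14).

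## References

Theorem numbers in [1], [4] and [5] refer to the arXiv versions.

[1] W. Xue, B. Lian, J. Fan, T. Chai and F. L. Lewis, "Data-driven inverse reinforcement learning for expert-learner zero-sum games," arXiv:2301.01997, 2023.

[2] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, vol. 86, pp. 51–60, 1964.

[3] S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[4] Z. Sun and G. Jia, "Inverse reinforcement learning by expert imitation for the stochastic linear-quadratic optimal control problem," arXiv:2405.17085, 2024.

[5] Y. Cao, X. Li and B.-C. Wang, "Inverse reinforcement learning for indefinite mean-field social optimization with multiplicative noise," arXiv:2608.07252, 2026.

[6] W. Du, N. Li, X. Li and Z. Q. Xu, "Inverse optimal control for linear quadratic problem with Poisson jumps: Model-free inverse reinforcement learning approaches," arXiv:2607.03169, 2026.

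[7] D. L. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Autom. Control*, vol. 13, pp. 114–115, 1968.

[8] I. Gohberg, P. Lancaster and L. Rodman, "On Hermitian solutions of the symmetric algebraic Riccati equation," *SIAM J. Control Optim.*, vol. 24, pp. 1323–1334, 1986.

[9] A. C. M. Ran and R. Vreugdenhil, "Existence and comparison theorems for algebraic Riccati equations for continuous- and discrete-time systems," *Linear Algebra Appl.*, vol. 99, pp. 63–83, 1988.

[10] H. L. Trentelman, "Families of linear-quadratic problems: Continuity properties," *IEEE Trans. Autom. Control*, vol. 32, pp. 323–329, 1987.

[11] H. B. Keller, "On the solution of singular and semidefinite linear systems by iteration," *J. Soc. Indust. Appl. Math. Ser. B Numer. Anal.*, vol. 2, pp. 281–290, 1965.

[12] Y. Jiang and Z.-P. Jiang, "Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics," *Automatica*, vol. 48, pp. 2699–2704, 2012.
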